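# Minimax Optimal Offline Policy Evaluation at Any Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite-sample minimax risk of off-policy evaluation in Markov decision processes with unknown dynamics and episodes of unrestricted length. Suppose there are $N$ states, returns lie in $[0,1]$, and the target policy visits each state-action pair at most $C\ge2$ times as often as the logging policy. Given $n$ episodes, the minimax mean squared error is, up to universal constants,
$$\min\Big\{1,\ \frac Cn+\Big(\frac{CN}{n}\Big)^2\Big\}.$$
The rate contains no logarithm and does not depend on the episode length, the number of actions, or the smallest visitation probability. It is attained by a replay estimator with no tuning parameters. We also obtain a guarantee for a single trajectory that involves no mixing time, and a product formula for the cost of evaluating a fixed policy when coverage is not assumed.

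## 1 Introduction

A policy can be evaluated by running it and averaging the returns. If returns lie in $[0,1]$, then $k$ episodes give a mean squared error (MSE) of at most $1/(4k)$, however long the episodes and however large the system. Often the only available episodes were logged under another policy. One would then like to know how many on-policy episodes the log is worth.

Li, Munos and Szepesvári (2014) posed this as a finite-sample minimax problem. They showed that neither the likelihood ratio estimator (LR) nor the regression estimator (REG) is optimal up to a universal constant, and asked for an estimator that is. For bandits with bounded rewards, Ma et al. (2022) found one. For Markov decision processes (MDPs), the guarantee of Li et al. assumes known transitions and loses a factor exponential in the horizon.

Later work avoids the exponential loss by assuming that the log covers the states and actions of the target policy (Liu et al., 2018; Xie et al., 2019). Yin and Wang (2020) attain the Cramér–Rao bound of Jiang and Li (2016) asymptotically. Their sample size requirement and remainder depend on the horizon and on the smallest visitation probability. In fixed-horizon MDPs with stationary dynamics, Ren et al. (2021) obtain error $\tilde O((nd_m)^{-1/2})$, with only logarithmic dependence on the horizon. Here $d_m$ is the frequency of the rarest state-action pair, so $1/d_m$ is at least the number of pairs and can be arbitrarily large. Zhao and Qin (2026) need only coverage of the target and allow linear features, but their leading term is polynomial in the horizon and the dimension. To our knowledge, the minimax risk was not known when episodes can revisit states arbitrarily often.

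We study MDPs that run until termination, under stationary policies. This model includes discounted problems. We first prove a lower bound whose second term, $(CN/n)^2$, arises because the logger can visit a state often on average while missing it in almost every episode. We then match the bound for all $n$, $N$ and $C\ge2$. Thus $\Theta(C/\varepsilon^2+CN/\varepsilon)$ episodes are necessary and sufficient for a small root mean squared error $\varepsilon$.

The estimator replays logged transitions, using each at most once. This mechanism is the per-state rejection sampling of Mandel et al. (2016), which extends the bandit replay of Li et al. (2011). Wang et al. (2020) use a related construction online. Our contributions are a rule that turns the replay into an estimate and a sharp bound on how often it runs out of data: *of $n/(2C)$ attempted episodes, only $O(N)$ fail on average, whatever their length.* The proof combines the abelian property of walks driven by stacks (Diaconis and Fulton, 1991) with a nonreversible form of Foster's (1949) theorem on electrical networks.

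## 2 Terminating Markov Decision Processes

Let $\mathcal X=\{1,\dots,N\}$ be the states and $\mathcal A=\{1,\dots,K\}$ the actions. An episode starts in state $1$; a random start can be modeled with one extra state. Taking action $a$ in state $x$ produces a reward $r\ge0$ and a successor $y\in\mathcal X\cup\{\partial\}$, drawn jointly from an unknown law $\Phi(\cdot|x,a)$. The episode ends on reaching $\partial$.

The logging policy $\pi_D$ and target policy $\pi$ are stationary and known. We call $\Phi$ *admissible* if both policies terminate almost surely and the total reward $G$ of a $\pi$-episode is at most $1$ almost surely. The data $D^n$ consist of $n$ independent $\pi_D$-episodes. The goal is to estimate $v=\mathbb E[G]$. Write $\sigma^2=\mathbb V(G)\le1/4$.

A discounted problem with rewards in $[0,1]$ fits this model: stop with probability $1-\gamma$ at each step and pay only the last reward. A fixed-horizon problem fits once time is included in the state.

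Let $p(x)$ and $q(x)$ be the expected numbers of visits to $x$ in an episode of $\pi$ and of $\pi_D$. With $0/0=0$, define
$$C(\Phi):=\max_{x,a}\frac{p(x)\pi(a|x)}{q(x)\pi_D(a|x)},\qquad \alpha(x):=\min_{a:\pi(a|x)>0}\frac{\pi_D(a|x)}{\pi(a|x)}.$$
Call $x$ *$C$-covered* if $p(x)\le C\alpha(x)q(x)$. Then $C(\Phi)\le C$ exactly when all states are $C$-covered. Let $\eta(C)$ be the probability that a $\pi$-episode visits a state that is not $C$-covered.

The transition matrices of the two policies are $P^\pi$ and $P^D$. We write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The letter $c$ denotes a universal constant that may change between occurrences.

### 2.1 A Minimax Lower Bound

Allowing randomized estimators, define
$$R_n^*(\pi,\pi_D,C):=\inf_{\hat v}\ \sup_{\Phi\text{ admissible},\ C(\Phi)\le C}\mathbb E[(\hat v-v)^2].$$
Let $R_n^*(N,C)$ be its supremum over finite action sets and pairs of policies on $N$ states.

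**Theorem 1.** *Let $C\ge2$, $K=2$ and $L=\lfloor(N-1)/3\rfloor$. Let $\pi$ always take action $1$. Let $\pi_D$ take action $1$ with probability $1/C$ in the start state and $1/2$ elsewhere. Then, for all $n\ge1$,*
$$R_n^*(\pi,\pi_D,C)\ge\max\left\{\frac1{4(1+\sqrt{n/C})^2},\ \ \frac18\min\Big(\frac13,\frac{CL}{8n}\Big)^2\right\}.$$

*Proof.* For the first term, let every episode end after one step. Action $1$ pays a Bernoulli$(\theta)$ reward and action $2$ pays nothing. The log contains $J$ samples of this reward, where $\mathbb EJ=m:=n/C$. As in Hodges and Lehmann (1950), give $\theta$ the Beta$(\sqrt m/2,\sqrt m/2)$ prior. By Jensen's inequality, the Bayes risk is
$$\mathbb E\left[\frac{\sqrt m}{4(\sqrt m+1)(\sqrt m+J)}\right]\ge\frac1{4(1+\sqrt m)^2}.\tag{1}$$

For the second term, assume $L\ge1$ and put $\varepsilon=\min(1/3,CL/(8n))$. We construct two MDPs, indexed by $\theta\in\{0,1\}$. Besides the start state, they have a corridor with upward states $u_j$ and downward states $d_{j,s}$, for $1\le j\le L$ and $s\in\{0,1\}$. Any remaining states are unreachable.

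From the start, action $1$ leads to $u_1$ with probability $\varepsilon$, and action $2$ does so with probability $3\varepsilon/(C-1)\le1$. Otherwise the episode ends. The target therefore enters the corridor with probability $\varepsilon$, and the logger with probability $4\varepsilon/C$. Inside, the transitions are as follows, and all rewards not shown are zero.

| State | Action 1 | Action 2 |
|---|---|---|
| $u_j$, $j<L$ | $u_{j+1}$ | $d_{j,0}$ or $d_{j,1}$, uniformly |
| $u_L$ | $d_{L,\theta}$ | $d_{L,\theta}$ |
| $d_{j,s}$, $j>1$ | $d_{j-1,s}$ | $u_j$ |
| $d_{1,s}$ | end with reward $s$ | end with reward $s$ |

After entering, the target visits each $u_j$ and each $d_{j,\theta}$ once. Its value is $\varepsilon\theta$.

Give $u_j$ height $j$ and $d_{j,s}$ height $j-1$, and condition on the logger entering. Its height is a simple random walk started at $1$, reflected at $L$ and absorbed at $0$. Visits to $u_j$ are upcrossings of the edge $\{j-1,j\}$. Every edge is crossed equally often in the two directions, and an interior height is left upward and downward equally often in expectation. Since $u_1$ is visited once, every $u_j$ has one expected visit.

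Let $z_j$ be the expected number of visits to $d_{j,\theta}$. Then $z_L=1$ and $z_j=z_{j+1}/2+1/4$, so $z_j\ge1/2$. Each corridor pair used by the target thus has at least $1/4$ expected logged visits per entry. Including the entry probabilities and the start state gives $C(\Phi)\le C$ in both MDPs.

However, the walk reaches height $L$ with probability only $1/L$. No logged episode visits $u_L$ with probability at least $1-4n\varepsilon/(CL)\ge1/2$. On this event the two laws of the data coincide. Since $\hat v^2+(\hat v-\varepsilon)^2\ge\varepsilon^2/2$, one of the two MSEs is at least $\varepsilon^2/8$. ∎

### 2.2 Likelihood Ratio and Regression Estimators

Neither standard estimator matches this bound, even for $N=1$.

For LR, let each step end the episode with probability $\zeta$ and pay $1$ at the end. Then $C(\Phi)=\max_a\pi(a)/\pi_D(a)$ for every $\zeta$. The weight of an episode has second moment
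$$\sum_{t\ge1}\zeta(1-\zeta)^{t-1}\chi^t,\qquad \chi:=\sum_a\frac{\pi(a)^2}{\pi_D(a)}.$$
If $\pi\ne\pi_D$, then $\chi>1$ and the sum is infinite for small $\zeta$.

For REG, take the bandit of Li et al. (2014, Theorem 2), with unit rewards and $\pi=\pi_D$ uniform. Here $N=C=1$, yet the bias has magnitude $(1-1/K)^n$, which tends to $1$ as $K$ grows.

### 2.3 Replay Estimator

The estimator has three stages.

1. **Filter.** Accept each logged transition $(x,a,r,y)$ independently with probability $\alpha(x)\pi(a|x)/\pi_D(a|x)$. For each $x$, list the accepted pairs $(r,y)$ in their logged order. Let $B_x$ be the length of this list.

2. **Replay.** Send $n$ tokens from state $1$, one after another. A token at $x$ reads the first unread entry $(r,y)$ of that state's list, collects $r$, and moves to $y$. It continues until it reaches $\partial$ or finds a list exhausted. In the latter case it *fails* and stays where it is. Let $S_k$ be the total reward collected by the first $k$ tokens, and let $F_k$ be the number of them that fail.

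3. **Project.** Set $\hat v_0=1/2$. Let $\hat v_k$ be the point closest to $\hat v_{k-1}$ in
$$I_k:=\Big[\frac{S_k}k,\ \frac{S_k+F_k}k\Big].$$
Output $\hat v_{\mathrm{Rep}}:=\hat v_n$.

Given the acceptance probabilities, the running time is linear in the size of the log. The estimator does not use $C$.

**Theorem 2.** *Let $\Phi$ be admissible.*

*(i) The data can be coupled with independent copies $G_1,G_2,\dots$ of $G$ so that, almost surely, for all $k\le n$,*
$$S_k\le G_1+\dots+G_k\le S_k+F_k.$$

*(ii) For all $C\ge1$, $\delta\in(0,1)$ and $1\le k\le(1-\delta)n/C$,*
$$\|F_k\|_2\le\frac{cN}{\delta^2}+2k\,\eta(C).$$

Part (i) needs no coverage. By Hoeffding's inequality, for any fixed $k$, extending $I_k$ by $\sqrt{\ln(2/\beta)/(2k)}$ on both sides gives a confidence interval of level $1-\beta$.

Our main result follows from Theorems 1 and 2.

**Theorem 3 (Minimax Optimality of the Replay Estimator).**

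*(i) For every admissible $\Phi$ and every $n\ge1$,*
$$\|\hat v_{\mathrm{Rep}}-v\|_2\le\inf_{C\ge1}\left\{4\sigma\sqrt{\frac Cn}+c\,\frac{CN}n+2\eta(C)\right\}.$$

*(ii) For all $n,N\ge1$ and $C\ge2$, up to universal constants,*
$$R_n^*(N,C)\asymp\min\Big\{1,\ \frac Cn+\Big(\frac{CN}n\Big)^2\Big\},$$
*and $\hat v_{\mathrm{Rep}}$ attains this rate.*

*(iii) Along any sequence with $C\ge2$ and $n/(CN^2)\to\infty$, we have $R_n^*(N,C)=(1+o(1))\,C/(4n)$.*

The main difficulty is that when states can be revisited, the length of a list depends on its own entries. Conditioning on the lengths would destroy the independence of the entries. Two lemmas let us avoid doing so. Their proofs are in the appendix.

The first lemma is deterministic. Fix an infinite list at each state, limits $b_x\in\{0,1,\dots,\infty\}$, and $k$ tokens at state $1$. A *move* sends a token at $x$ along the first unread entry there. It is allowed if fewer than $b_x$ entries at $x$ have been read. A *run* is a finite sequence of allowed moves, in any order. It is *complete* if no further move is allowed. The following is a form of the abelian property of Diaconis and Fulton (1991).

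**Lemma 1.** *For the same lists, limits and number of tokens, a complete run reads at least as many entries from each list as any other run.*

The second lemma controls visit counts along an entire path. It replaces a union bound over the steps of the path.

**Lemma 2.** *Let $P$ be a substochastic matrix on a finite set $\mathcal S$. Suppose $o\in\mathcal S$ has no incoming transitions, all states are reachable from $o$, and the chain started at $o$ dies almost surely. Let $w_x$ be its expected number of visits to $x$. Run $n$ independent copies, and let $\ell_x$ be their total number of visits to $x$ divided by $nw_x$.*

*Let $C\ge1$. Let $\omega$ be an independent finite random path from $o$ whose expected number of steps from $x$ to $y$ is at most $Cw_xP(x,y)$, for all $x,y$. For $t\in(0,1]$, put*
$$Z:=\mathbb P\big(\omega\text{ contains a state }x\text{ with }|\ell_x-1|\ge t\ \big|\ \ell\big).$$
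*Then $\|Z\|_2\le cC|\mathcal S|/(t^2n)$.*

*Proof of Theorem 2.* Place at each state an infinite i.i.d. sequence of $\pi_D$-transitions with their acceptance marks, independently across states. Generate the log by reading these sequences in order.

If $\alpha(x)>0$, the accepted entries at $x$ form an infinite i.i.d. list with law $\sum_a\pi(a|x)\Phi(\cdot|x,a)$. If $\alpha(x)=0$, supply an independent list with that law. In both cases, the estimator has the first $B_x$ entries.

Send tokens one after another through the infinite lists, without limits. This *ideal run* produces independent $\pi$-episodes. Let $G_i$ be their returns. Fix $k$, and let $U_x$ be the number of entries read at $x$ by the first $k$ ideal tokens.

**Step 1: part (i).** The actual replay of $k$ tokens is a complete run for the limits $B=(B_x)$. Remove the limits and let the $F_k$ failed tokens continue. By Lemma 1 they all terminate, and the resulting run reads exactly the entries read by the first $k$ ideal tokens. Hence $\sum_{i\le k}G_i-S_k$ is the reward collected by these continuations.

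It remains to check that each token collects at most $1$. Fix a finite sequence of distinct list positions, the first at state $1$. Their entries are independent. So the probability that they form a path with total reward above $1$ equals the probability that a $\pi$-episode begins with such a path, which is zero. There are countably many sequences of positions, and (i) follows.

**Step 2: comparison with fixed sets.** For $A\subseteq\mathcal X$, send $k$ tokens through the same lists with limit $0$ on $A$ and no limit elsewhere. Let $F^A$ be the number that get stuck in $A$. Let $\psi(A)$ be the probability that a $\pi$-episode visits $A$. For each fixed $A$, the variable $F^A$ is Binomial$(k,\psi(A))$, so $\mathbb Ee^{F^A}\le e^{2k\psi(A)}$. Therefore
$$Y:=\max_{A\subseteq\mathcal X}\big(F^A-2k\psi(A)\big)\ge0$$
satisfies $\mathbb Ee^Y\le2^N$. This gives $\mathbb P(Y>N\ln2+s)\le e^{-s}$, and so $\|Y\|_2\le N\ln2+\sqrt2\le3N$.

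Now take the random set $A^*:=\{x:B_x<U_x\}$. By Lemma 1, the run stopped at $A^*$ reads at most $U_x$ entries at every $x$. It reads none on $A^*$, so it respects the limits $B$. By Lemma 1 again, the actual replay reads every entry that this run reads, including every entry leading to $\partial$. Hence
$$F_k\le F^{A^*}\le Y+2k\psi(A^*).\tag{2}$$
The quantity $\psi(A^*)$ concerns a *fresh* target episode, independent of the log and the lists. We can therefore bound it with Lemma 2.

**Step 3: bounding $\psi(A^*)$.** Suppose that $x\in A^*$ is $C$-covered and $p(x)>0$. Since $kp(x)\le(1-\delta)n\alpha(x)q(x)$ and $(1+\delta/2)(1-\delta)\le1-\delta/2$, at least one of the following holds:
$$U_x>(1+\delta/2)\,kp(x),\qquad B_x<(1-\delta/2)\,n\alpha(x)q(x).\tag{3}$$
Let $Z_\pi$ be the conditional probability that the fresh episode visits a state satisfying the first inequality. Let $Z_D$ be the conditional probability that it visits only $C$-covered states, one of which satisfies the second. Then
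$$\psi(A^*)\le\eta(C)+Z_\pi+Z_D.$$

Apply Lemma 2 to the reachable part of $P^\pi$, preceded by a new state $o$ that leads to $1$. Use the $k$ ideal episodes as the copies and the fresh episode as $\omega$. The condition on $\omega$ holds with constant $1$, so $\|Z_\pi\|_2\le cN/(\delta^2k)$.

For $Z_D$, record acceptances by inserting a state $x^*$ for each $x$ in the logging chain:
$$P(o,1)=1,\qquad P(x,x^*)=\alpha(x),$$
$$P(x^*,y)=P^\pi(x,y),\qquad P(x,y)=P^D(x,y)-\alpha(x)P^\pi(x,y).$$
Keep only the reachable states, of which there are at most $2N+1$. The marked log consists of $n$ independent copies of this chain. The total number of visits to $x^*$ is $B_x$, and $w_x=q(x)$, $w_{x^*}=\alpha(x)q(x)$.

If the fresh episode $x_0,x_1,\dots$ visits only $C$-covered states, set $\omega=(o,x_0,x_0^*,x_1,x_1^*,\dots)$. Otherwise set $\omega=(o)$. For covered $x$, the expected numbers of steps $x\to x^*$ and $x^*\to y$ are at most
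$$p(x)\le Cw_xP(x,x^*)\quad\text{and}\quad p(x)P^\pi(x,y)\le Cw_{x^*}P(x^*,y),$$
respectively. The only other step is $o\to1$, which occurs at most once. Lemma 2 gives $\|Z_D\|_2\le cCN/(\delta^2n)\le cN/(\delta^2k)$. Substituting into (2) proves (ii). ∎

*Proof of Theorem 3.* Let $\bar G_j=j^{-1}\sum_{i\le j}G_i$. By Theorem 2(i), $\bar G_j\in I_j$. The projection $\hat v_j$ therefore lies between $\hat v_{j-1}$ and $\bar G_j$, and in particular in $[0,1]$. Also $|\hat v_k-\bar G_k|\le F_k/k$. By induction from any $k\le n$,
$$|\hat v_{\mathrm{Rep}}-v|\le\frac{F_k}k+\sup_{j\ge k}|\bar G_j-v|.\tag{4}$$
The sample means form a reverse martingale. By Doob's inequality, the last term has $L^2$ norm at most $2\sigma/\sqrt k$.

If $n\ge2C$, take $k=\lfloor n/(2C)\rfloor\ge n/(4C)$ and apply Theorem 2(ii) with $\delta=1/2$. If $n<2C$, the error is at most $1\le2CN/n$. This proves (i).

When $C(\Phi)\le C$ we have $\eta(C)=0$, so (i) gives the upper bound in (ii). In Theorem 1, the first term is at least $\frac1{16}\min(1,C/n)$. For $N\le3$ this already gives the lower bound in (ii). For $N\ge4$ we have $L\ge N/6$, and the second term supplies the rest.

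For (iii), fix $\delta$ and use the estimator $S_k/k$ with $k=\lfloor(1-\delta)n/C\rfloor$. By Theorem 2, its root mean squared error is at most
$$\frac1{2\sqrt k}+\frac{cN}{\delta^2k}=\frac{1+o(1)}{2\sqrt k}.$$
Let $\delta\downarrow0$ and compare with the first term of Theorem 1. ∎

## 3 Extensions

### 3.1 Unknown or Similar Logging Policies

If $\pi$ is deterministic, the filter accepts a transition exactly when its action is the target's. The estimator then does not use $\pi_D$. The target in Theorem 1 is deterministic, so knowing $\pi_D$ does not improve the worst-case rate for such targets. This agrees with the suggestion of Li et al. (2014) in their discussion of semi-supervised learning.

For a stochastic target and an unknown logger, keep one unfiltered list for each pair $(x,a)$ and let the tokens draw their own actions from $\pi$. Theorems 2 and 3(i) then hold with $NK$ in place of $N$. To see this, treat both the states $x$ and the pairs $(x,a)$ as token locations, with unlimited lists of target actions at the former. In Step 3, use the chains $x\to(x,a)\to y$ of the two policies. The condition of Lemma 2 follows from $p(x)\pi(a|x)\le Cq(x)\pi_D(a|x)$ at covered states.

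States where the policies agree need not be counted. Cut each episode at its visits to states where $\pi$ and $\pi_D$ differ, and regard each segment as one transition carrying the segment's total reward. Given its first state and action, a segment has the same law under both policies. With one extra start state, this defines an admissible MDP with the same value. Applying the estimator to it replaces $N$ by one plus the number of states where the policies differ.

### 3.2 A Single Trajectory

Consider an MDP without termination and with rewards in $[0,1]$. Suppose $P^D$ is irreducible, with stationary distribution $\mu$. We observe one $\pi_D$-trajectory of $T$ transitions from state $1$. For a $\pi$-trajectory from the same state and $\gamma\in(0,1)$, let
$$v_\gamma:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[r_t],\qquad d_\gamma(x):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(x_t=x).$$
Analyses of this sampling model usually assume mixing (e.g., Kallus and Uehara, 2022). The bound below involves no mixing time.

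Filter the trajectory as before. Independently replace each accepted entry $(r,y)$ by $(r,\partial)$ with probability $1-\gamma$, and by $(0,y)$ otherwise. Replay $T$ tokens and output $\hat v_T$.

**Theorem 4.** *Suppose $d_\gamma(x)\pi(a|x)\le C\mu(x)\pi_D(a|x)$ for all $x,a$, and put $m=(1-\gamma)T/C$. With probability at least $9/10$,*
$$|\hat v_T-v_\gamma|\le c\Big(\frac1{\sqrt m}+\frac Nm\Big).$$

*Proof.* We may assume $m\ge160$. The modified infinite lists are i.i.d. Their ideal episodes have returns in $[0,1]$ with mean $v_\gamma$, and expected visits $p=d_\gamma/(1-\gamma)$.

For the analysis, continue the logged trajectory forever. At each return to state $1$, cut it with probability $1/2$. The pieces are i.i.d., with expected visits $q(x)=2\mu(x)/\mu(1)$ and expected length $2/\mu(1)$.

Put $C'=C\mu(1)/(1-\gamma)$. Since $1-\gamma\le d_\gamma(1)\le C\mu(1)$, we have $C'\ge1$. The hypothesis gives $p(x)\le C'\alpha(x)q(x)/2$. In the chain that records acceptances within a piece, $x^*\to y$ has probability at least $P^\pi(x,y)/2$. The condition of Lemma 2 therefore holds with $C'$. Steps 1–3 of the proof of Theorem 2 now apply, with $\eta=0$, to the lists formed from the first $n$ pieces.

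Take $n=\lfloor T\mu(1)/40\rfloor$ and $k=\lfloor n/(2C')\rfloor$. Since $T\mu(1)=mC'$, we have $n\ge mC'/80\ge2C'$ and $k\ge m/320$. The number $F_k'$ of failures for these lists satisfies $\|F_k'\|_2\le cN$.

By Markov's inequality, the first $n$ pieces fit within $T$ transitions with probability at least $19/20$. On that event, the actual lists are at least as long, so $F_k\le F_k'$ by Lemma 1. Apply (4), Doob's inequality and Markov's inequality to finish. ∎

### 3.3 Fixed Policies without Coverage

Li et al. (2014) fix the two policies and maximize over environments. Let $R_n^*(\pi,\pi_D)$ be the corresponding risk over *all* admissible $\Phi$. Assume that the two policies have the same support in each state. Let $\rho^+_x$ and $\rho^-_x$ be the largest and smallest values of $\pi(a|x)/\pi_D(a|x)$ on that support, and define
$$\Gamma:=\prod_{x\in\mathcal X}\frac{\rho^+_x}{\rho^-_x}.$$
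The same kind of product governs finite-memory hypothesis testing (Hellman and Cover, 1970) and entrywise perturbation of Markov chains (O'Cinneide, 1993). The proof below uses ideas from both.

**Theorem 5.** *For every such pair of policies and every $n\ge1$,*
$$\frac1{16(1+\sqrt{n/\Gamma})^2}\le R_n^*(\pi,\pi_D)\le c\Big(\frac\Gamma n+\frac{\Gamma^2N^2}{n^2}\Big).$$
*In particular, $R_n^*(\pi,\pi_D)\asymp\Gamma/n$ for $n\ge\Gamma N^2$.*

Thus each state contributes one factor to the cost, however often it is revisited.

*Proof.* Restrict to the reachable states, which are the same for both policies. By Lemma 5, $p(x)$ is a ratio of two sums of products of transition probabilities. Each product in the denominator has one factor from every state. Each product in the numerator has one from every state other than $x$. The same formula gives $q(x)$. Since $\rho^-_yP^D(y,z)\le P^\pi(y,z)\le\rho^+_yP^D(y,z)$, also for $z=\partial$, we obtain
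$$p(x)\le\Gamma q(x)/\rho_x^+=\Gamma\alpha(x)q(x).$$
So $C(\Phi)\le\Gamma$, and Theorem 3 gives the upper bound.

For the lower bound, arrange the states on a line. At $x$, an action attaining $\rho_x^+$ moves up with some positive probability, and an action attaining $\rho_x^-$ moves down with some positive probability. Take both probabilities at most $1/2$. In all other cases the state does not change. Moving down from $1$ ends the episode with no reward. Moving up from $N$ ends it with a Bernoulli$(\theta)$ reward.

Let $\lambda_x$ be the ratio of the downward to the upward probability under $\pi$. These ratios can be chosen freely. Under $\pi_D$ the ratio is $\lambda_x\rho_x^+/\rho_x^-$. Choose them so that $\prod_{x\le j}\lambda_x$ equals $\zeta$ for $j<N$ and $1$ for $j=N$.

By the gambler's ruin formula, the target exits at the top with probability $1/(2+(N-1)\zeta)$. The logger does so with probability at most $1/\Gamma$. Reveal to the estimator which logged episodes exit there. Then (1) gives
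$$R_n^*(\pi,\pi_D)\ge\frac1{(2+(N-1)\zeta)^2}\cdot\frac1{4(1+\sqrt{n/\Gamma})^2}.$$
Let $\zeta\downarrow0$. ∎

## 4 Conclusions

For estimating a value, a log of $n$ episodes with coverage $C$ is worth about $n/C$ on-policy episodes, of which $O(N)$ are left unfinished. Neither quantity can be improved in order, and neither depends on how long an episode lasts. This gives an estimator that is minimax optimal up to a universal constant over each coverage class with $C\ge2$, at every sample size and with unknown dynamics.

Three questions remain. For a fixed horizon $H$ and stationary dynamics, our results apply after adding time to the state, which turns $N$ into $NH$. Tokens that carry clocks do not satisfy Lemma 1, so removing this factor needs another argument. We also do not know whether the second term in Theorem 5 is necessary. Finally, it would be useful to replace the leading term $\sigma^2C/n$ by the Cramér–Rao bound of each instance while keeping the remainder $(CN/n)^2$.

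## A Technical Details

### A.1 Proof for Lemma 1

After a run that reads $u_y$ entries at each state $y$, the number of tokens at $x$ is
$$k\,\mathbb I\{x=1\}+\#\{\text{read entries leading to }x\}-u_x.\tag{5}$$
Let $u$ be the counts of a complete run, and suppose another run exceeds them. Consider its first move that does so, say at $x$. Just before this move, its counts $u'$ satisfy $u'\le u$ and $u'_x=u_x<b_x$.

The complete run leaves no token at $x$, because $u_x<b_x$. By (5), the other run has no more tokens at $x$ than that. So the move is impossible. ∎

### A.2 Proof for Lemma 2

We introduce a metric, show that $\omega$ is short in it on average, and show that the counts vary little along short paths. For reversible chains the metric is effective resistance, whose role in the continuity of local times is well known (e.g., Croydon, 2015).

**Step 1: the metric.** Let $\mathcal G=(I-P)^{-1}$, so that $w_x=\mathcal G(o,x)>0$. Let $h(x,y)$ be the probability of ever visiting $y$ from $x$, with $h(x,x)=1$. Since $\mathcal G(x,y)=h(x,y)\mathcal G(y,y)$,
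$$g(x,y):=\frac{\mathcal G(x,y)}{w_y}=\frac{h(x,y)}{h(o,y)}.$$
We have $g(o,y)=1$. From $h(x,y)\le1$ and $h(o,y)\ge h(o,x)h(x,y)$ we get
$$0\le g(x,y)\le\min\{g(x,x),g(y,y)\}.\tag{6}$$
Define
$$\varrho(x,y):=g(x,x)+g(y,y)-g(x,y)-g(y,x).$$
By (6), $|g(x,x)-g(y,y)|\le\varrho(x,y)$.

Restart the chain at $o$ after each death. Starting from $x$, the expected number of deaths before reaching $y$ is
$$\frac{1-h(x,y)}{h(o,y)}=g(y,y)-g(x,y).$$
This quantity obeys the triangle inequality, by the strong Markov property. Hence so does its symmetrization $\varrho$.

**Step 2: a Foster inequality.** We claim that
$$\sum_{x,y}w_xP(x,y)\varrho(x,y)\le2|\mathcal S|.\tag{7}$$
This is the analogue of Foster's theorem suggested by the comparison between a chain and its symmetrization (Gaudillière and Landim, 2014). We give a direct proof.

Let $\Lambda=\operatorname{diag}(w)(I-P)$, so that $g=\Lambda^{-1}$. Its row sums $\kappa_x$ are nonnegative, and its column sums are $\mathbb I\{x=o\}$. For any vector $f$,
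$$2f^\top\Lambda f=\sum_{x,y}w_xP(x,y)(f_x-f_y)^2+f_o^2+\sum_x\kappa_xf_x^2.$$
All states are reachable from $o$, so $\Sigma:=(\Lambda+\Lambda^\top)/2$ is positive definite.

Write $\Lambda=\Sigma^{1/2}(I+J)\Sigma^{1/2}$ with $J$ skew-symmetric. Then $\Lambda^\top\Lambda^{-1}$ is similar to the orthogonal matrix $(I-J)(I+J)^{-1}$. Its trace is therefore at most $|\mathcal S|$. Since $\varrho(x,x)=0$, the left side of (7) equals
$$-\sum_{x,y}\Lambda_{xy}\varrho(x,y)=\operatorname{tr}(\Lambda g)+\operatorname{tr}(\Lambda^\top g)-\sum_x\big(\kappa_x+\mathbb I\{x=o\}\big)g(x,x)\le2|\mathcal S|.$$

For a path $\tau=(x_0,\dots,x_s)$ with $x_0=o$, put
$$|\tau|:=1+\sum_{i=1}^s\varrho(x_{i-1},x_i).$$
By (7) and the assumption on $\omega$,
$$\mathbb E|\omega|\le1+2C|\mathcal S|\le3C|\mathcal S|.\tag{8}$$

**Step 3: increments of the counts.** Fix $\tau$ and two distinct states $x,y$ on it, and write $\varrho=\varrho(x,y)$. Step 1 and $g(o,o)=1$ give $\varrho\le|\tau|$ and $g(x,x)\le|\tau|$.

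Let $f=\mathbb I_{\{x\}}/w_x-\mathbb I_{\{y\}}/w_y$. For one copy $(X_i)$ of the chain, let $D=\sum_if(X_i)$, so that $\mathbb ED=0$. Let $\tilde D=\sum_iE_if(X_i)$, where the $E_i$ are independent exponentials of mean one. By conditional Jensen's inequality, the even moments of $D$ are at most those of $\tilde D$.

Write $a=g(x,x)$, $b=g(x,y)$, $b'=g(y,x)$ and $d=g(y,y)$. Lemma 3 and $g(o,\cdot)=1$ give
$$\mathbb E\tilde D^j=j!\,z_{j-1},\qquad z_i:=\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}a&b\\-b'&-d\end{pmatrix}^{i}\begin{pmatrix}1\\-1\end{pmatrix}.$$
Here $z_0=0$ and $z_1=\varrho$. By the Cayley–Hamilton theorem, $z_{i+2}=(a-d)z_{i+1}+(ad-bb')z_i$. Hence
$$z_3=\big((a-d)^2+ad-bb'\big)\varrho.$$
By (6), we have $|a-d|\le\varrho$ and $ad-bb'=a(d-b)+b(a-b')\le a\varrho$. It follows that
$$\mathbb ED^2\le2\varrho,\qquad\mathbb ED^4\le24(\varrho+a)\varrho^2\le48|\tau|\varrho^2.$$
The difference $\ell_x-\ell_y$ is an average of $n$ independent copies of $D$. If $|\tau|\le n$, then
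$$\mathbb E(\ell_x-\ell_y)^4\le\frac{n\,\mathbb ED^4+3n^2(\mathbb ED^2)^2}{n^4}\le\frac{60\,\varrho(x,y)^2}{n^2}.\tag{9}$$
This also holds when $x=y$.

**Step 4: the whole path.** Suppose $|\tau|\le n$. By (9) and the triangle inequality, Lemma 4 applies to $\xi_i=\ell_{x_i}-1$ with $u_i=\sqrt{60}\,\varrho(x_{i-1},x_i)/n$. Here $\xi_0=0$ because each copy visits $o$ exactly once. Therefore
$$\mathbb P\Big(\max_{x\in\tau}|\ell_x-1|\ge t\Big)\le\frac{c|\tau|^2}{t^4n^2}.$$
Taking $c\ge1$ makes this true for $|\tau|>n$ as well.

Finally, independence gives $Z=\sum_\tau\mathbb P(\omega=\tau)\,\mathbb I\{\max_{x\in\tau}|\ell_x-1|\ge t\}$. By Minkowski's inequality and (8),
$$\|Z\|_2\le\frac{c\,\mathbb E|\omega|}{t^2n}\le\frac{cC|\mathcal S|}{t^2n}.\qquad∎$$

### A.3 Technical Lemmas

The following results are standard.

**Lemma 3 (Kac's moment formula; Fitzsimmons and Pitman, 1999).** *Let $(X_i)$ be a finite transient chain started at $o$, with Green matrix $\mathcal G$. Let $E_i$ be i.i.d. exponentials of mean one, independent of the chain. For any real function $f$ and integer $j\ge1$,*
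$$\mathbb E\Big(\sum_iE_if(X_i)\Big)^j=j!\sum_{y_1,\dots,y_j}\mathcal G(o,y_1)f(y_1)\,\mathcal G(y_1,y_2)f(y_2)\cdots\mathcal G(y_{j-1},y_j)f(y_j).$$

**Lemma 4 (Billingsley, 1999, Theorem 10.2).** *Let $\xi_0=0,\xi_1,\dots,\xi_s$ be random variables and let $u_1,\dots,u_s\ge0$. Suppose $\mathbb E(\xi_j-\xi_i)^4\le(u_{i+1}+\dots+u_j)^2$ for all $i<j$. Then, for all $t>0$,*
$$\mathbb P\Big(\max_j|\xi_j|\ge t\Big)\le\frac{c\,(u_1+\dots+u_s)^2}{t^4}.$$

**Lemma 5 (Green tree formula; Pitman and Tang, 2018).** *Consider a finite chain that reaches an absorbing state $\partial$ from every state. Direct the edges of a spanning forest toward its roots, and let its weight be the product of their transition probabilities. The expected number of visits to $x\ne\partial$ from state $1$ is $W_x/W$. Here $W$ is the total weight of spanning trees rooted at $\partial$, and $W_x$ is the total weight of spanning forests with roots $\{\partial,x\}$ in which $1$ belongs to the tree of $x$.*
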